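\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Kk}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Subpacketization of Rate-Optimal Linear Coded Caching with Demand Privacy for Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coded caching scheme is demand-private if no user learns anything about the requests of the others. For two files, two users and a cache of one file, Aravind, Sarvepalli and Thangaraj reached rate $2/3$ with three subfiles and ruled out a better linear scheme with two. We settle the corresponding question for two files, any number $K\ge2$ of users and any cache size. Over every finite field, we determine all subpacketizations with which a linear private scheme attains the best linear rate. For a cache of one file, they are exactly the multiples of $\binom{K+1}{\lfloor (K+1)/2\rfloor}$. The lower bound allows coding across files, random placement and encrypted headers. We also show that, for $K\ge3$ and suitable fields, $2^{\lceil K/2\rceil}$ subfiles come within $1/(4K)$ of the best linear rate at this cache size. Finally, for any $N\ge2$ files, the least subpacketization of a linear private scheme with positive rate on the cut-set line $R=1-M/N$ is $K+1$.
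\end{abstract}

\section{Introduction}
Caching moves part of the load of a network away from its busy hours. Maddah-Ali and Niesen \cite{MN} showed that well-chosen cache contents also let one coded transmission serve many users. Their scheme, refined in \cite{YMA}, splits each file into a number of subfiles that is exponential in the number $K$ of users. This number is the \emph{subpacketization}. Lower bounds on it have mostly been proved for uncoded placement, where the problem is combinatorial \cite{PDA,Cheng}.

The transmissions of \cite{MN} disclose who asked for what. Wan and Caire \cite{WC} and Kamath \cite{Kamath} hid the demands among those of virtual users, and Yan and Tuninetti \cite{YT} treated colluding users. Aravind, Sarvepalli and Thangaraj \cite{AST} asked how few subfiles a private scheme can use. For $N=2$ files, $K=2$ users and cache size $M=1$, they obtained rate $R=2/3$ with three subfiles. They also proved that no linear private scheme obtains $R=1/2$ with two.

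Much has since been learned about rates. For two files, Gurjarpadhye \emph{et al.} \cite[Theorem 2]{GRK} achieved privately the memory--rate pairs of \cite{YMA} for $K+1$ users, with $\binom{K+1}{s}$ subfiles at the $s$-th pair. Lu \emph{et al.} \cite[Theorem 1]{Lu} achieved the same pairs with $M$ and $R$ exchanged. The resulting curve is optimal among all private schemes for $K=2$ \cite{KRD}. It is also optimal for $K=3$, and for $M\le 2/K$ or $M\ge 2(K-1)/(K+1)$ \cite[Theorem 5]{Lu}. For $N,K\ge3$, Xu \emph{et al.} \cite{Xu} found the optimal rate for large caches.

A bound on the rate constrains the subpacketization of an optimal scheme only through the denominators of $M$ and $R$. At $M=1$ the denominator on the above curve is at most $2(K+1)$, while the known schemes use on the order of $2^K/\sqrt K$ subfiles. We close this gap for linear schemes. The contributions are the following.
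\begin{compactenum}[i)]
\item For two files and every $K\ge2$, we find all subpacketizations of linear private schemes at every point of the optimal linear memory--rate curve (Theorem~\ref{th:main}). At $M=1$ the minimum is $\binom{K+1}{\lfloor(K+1)/2\rfloor}$. The case $K=2$ is the value $3$ of \cite{AST}.
\item The matching schemes work over every finite field. They include new schemes for the central segment of the curve. At $M=1$ and even $K\ge4$, these use half as many subfiles as memory sharing between the schemes of \cite{GRK,Lu}.
\item For two files, $K\ge3$ and suitable fields, we achieve $(M,R)=(1,3/4)$ privately with $2^{\lceil K/2\rceil}$ subfiles (Theorem~\ref{th:cliff}).
\item For all $N,K\ge2$, the least subpacketization of a linear private scheme with $R=1-M/N>0$ is $K+1$ (Theorem~\ref{th:cut}).
\end{compactenum}

The main step is a rigidity statement. We prove a version of Plotkin's counting bound \cite{Plotkin} for subspaces. When it is tight, the subspaces defined by the caches intersect like coordinate subspaces, so each dimension of a file can be labelled by a set of users. The demands in which two users disagree with the rest then force all sets of a given size to occur equally often. The proof uses minimal polynomial bases \cite{Forney}. A related polynomial lifting of subspaces has been applied to regenerating codes in \cite{Regen}.

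Section~\ref{sec:ps} gives the model. Section~\ref{sec:two} presents the schemes and the main theorem. Section~\ref{sec:gen} proves iii) and iv), and Section~\ref{sec:conc} concludes. The impossibility proofs for two files are in the appendices.

\section{Problem Statement}\label{sec:ps}
\subsection{System setup}
A server holds files $W_0,\dots,W_{N-1}$ and serves the users $[K]=\{1,\dots,K\}$, where $N,K\ge2$. Each file consists of $f$ subfiles, and each subfile is a row vector of length $\ell\ge Nf$ over a finite field $\F$. The library is a uniformly random $Nf\times\ell$ matrix $W$. User $k$ demands file $D_k$. The demand vector $D$ is uniform. The server also has a finite random variable $\xi$, and $W,D,\xi$ are independent.

In a \emph{linear $(f,m,r)$ scheme}, the cache of user $k$ and the transmission are
\[
Z_k=C_kW,\qquad X^D=T^DW .
\]
Here $C_k$ has $m$ rows and depends on $\xi$, while $T^D$ has $r$ rows and depends on $(\xi,D)$. Thus only combinations of subfiles are stored or sent. The subpacketization is $f$, the cache size is $M=m/f$ and the rate is $R=r/f$. We take $0\le M,R\le N$.

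User $k$ also receives a private header $\Theta_k$, which is a function of $\xi$, and a public header $\Theta^D$, which is a function of $(\xi,D)$. Headers are not counted in $M$ or $R$. We call them \emph{open} if they reveal $C_k$ and $T^D$, as in \cite{AST,WC}. They may instead carry encrypted decoding instructions, as in \cite{GRK,Lu,Xu}. Unless stated otherwise, both kinds are allowed.

User $k$ must recover $W_{D_k}$ without error from $D_k$ and its view $(Z_k,\Theta_k,X^D,\Theta^D)$. Write $\F^{Nf}=V_0\oplus\dots\oplus V_{N-1}$, with one block for each file. Recovery requires that, in every realization,
\begin{equation}\label{eq:dec}
\ker C_k\cap\ker T^D\subseteq\bigoplus_{n\ne D_k}V_n .
\end{equation}
Indeed, adding a vector of the left side to a column of $W$ does not change the view. With open headers, \eqref{eq:dec} is also sufficient.

\subsection{Demand privacy in coded caching}
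A scheme is \emph{private} if, for each $k$, the distribution of the view of user $k$ given $D=d$ depends only on $d_k$. This is the condition of \cite{WC,GRK,Lu,Xu}. The condition of \cite{AST} protects each other demand separately, and the two agree for $K=2$.

Let $T_n$ denote the columns of $T$ that belong to file $n$, and $T_{-n}$ the remaining columns.

\begin{lemma}[Ranks are visible]\label{lm:ranks}
In a linear private scheme, suppose that $d_k=d'_k=n$ for some $k$. Then $(\rk T^d,\rk T^d_{-n})$ and $(\rk T^{d'},\rk T^{d'}_{-n})$ have the same distribution.
\end{lemma}
\begin{proof}
User $k$ obtains $(W_n,X^D)$ from its view, so this pair has the same distribution under $d$ and $d'$. Stack the pair as $BW$, where the matrix $B$ is independent of $W$. Given $B$, the columns of $BW$ are independent and uniform in the column space $L$ of $B$. They span a subspace of $L$, and they span $L$ with positive probability because $\ell\ge Nf$. By downward induction on dimension, the distribution of their span determines that of $L$. Finally, $\dim L=f+\rk T_{-n}$, and the projection of $L$ on the last $r$ coordinates has dimension $\rk T$.
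\end{proof}

\section{$(K,N=2)$ Coded Caching with Demand Privacy}\label{sec:two}
In this section $N=2$. Letting every user recover both files gives $m+r=2f$, so we measure a scheme by its \emph{saving}
\[
e=2f-m-r .
\]
Put $h=\lfloor(K+1)/2\rfloor$. For $0\le s\le K+1$, put
\[
f_s=\binom{K+1}{s},\quad a_s=\binom{K}{s-1},\quad e_s=\binom{K-1}{s-1},
\]
with binomial coefficients outside their range equal to zero. Then
\[
\frac{a_s}{f_s}=\frac{s}{K+1},\qquad \frac{e_s}{f_s}=\frac{s(K+1-s)}{K(K+1)} .
\]
Replacing $s$ by $K+1-s$ fixes $f_s$ and $e_s$, and changes $a_s$ to $f_s-a_s$.

\subsection{Schemes with subpacketization $\binom{K+1}{s}$}
We specify caches and transmissions by their kernels. An \emph{$(f,a,e)$ frame} is an $f$-dimensional space $V$ with the following subspaces: $U_{k,b}$ of dimension $a$ for $k\in[K]$ and $b\in\{0,1\}$, $Y_c$ of dimension $f-a$ for $c\in\{0,1\}^K$, and $G$ of dimension $e$. They must satisfy
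\begin{align}
V&=U_{k,b}\oplus Y_c &&\text{if } c_k\ne b,\label{eq:fr1}\\
V&=(U_{k,b}+Y_c)\oplus G &&\text{if } c_k=b.\label{eq:fr2}
\end{align}
A direct sum of frames is a frame, and the parameters add.

\begin{lemma}[Schemes from frames]\label{lm:scheme}
Given an $(f,a,e)$ frame, an $(f,a',e)$ frame and an integer $0\le\mu\le e$, there is a linear private scheme with open headers, subpacketization $f$ and
\[
m=2f-a-a'-\mu,\qquad r=a+a'-e+\mu .
\]
\end{lemma}
\begin{proof}
Place the first frame on $V_0$ and the second, marked by primes, on $V_1$. Take bases $(g_i)$ of $G$ and $(g'_i)$ of $G'$. Let $G_1$ be spanned by the vectors $g_i+g'_i$ with $i\le\mu$, and $G_2$ by those with $i>\mu$.

The server draws independent uniform bits $b_k$. It gives $b_k$ to user $k$, together with a cache such that
\[
\ker C_k=\mathbf U+G_1,\qquad \mathbf U=U_{k,b_k}\oplus U'_{k,b_k}.
\]
For delivery it announces $c=b+D\bmod 2$. With $\bar c$ the bitwise complement of $c$, it sends a transmission such that
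\[
\ker T^D=\mathbf Y+G_2,\qquad \mathbf Y=Y_{\bar c}\oplus Y'_c .
\]
The matrices are fixed functions of $(k,b_k)$ and of $c$, respectively.

Relation \eqref{eq:fr1} holds in the block of file $D_k$, and \eqref{eq:fr2} holds in the other block. Hence
\[
\F^{2f}=(\mathbf U+\mathbf Y)\oplus G_1\oplus G_2 .
\]
This gives the stated $m$ and $r$. It also gives $\ker C_k\cap\ker T^D=\mathbf U\cap\mathbf Y$, which has no component in the demanded block. So \eqref{eq:dec} holds.

Privacy follows from the one-time pad argument of \cite{KRD,GRK}. Given $W$, $b_k$ and $D$, the bits $c_j$ with $j\neq k$ are independent and uniform. The view of user $k$ is a function of these bits and $(W,b_k,D_k)$.
\end{proof}

The same argument gives privacy against any coalition of users, even one that knows the library.

The frames below are a coordinate-free form of the $(K+1)$-user placement behind \cite[Theorem 2]{GRK}. Exterior powers play a similar role for storage codes in \cite{DLW}.

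\begin{lemma}[Exterior frames]\label{lm:ext}
Over every field, an $(f_s,a_s,e_s)$ frame exists for $0\le s\le K+1$.
\end{lemma}
\begin{proof}
Let $E$ have basis $u_0,\dots,u_K$, and put $v_{k,b}=u_k-bu_0$. Let $H_c$ be the hyperplane spanned by $v_{1,c_1},\dots,v_{K,c_K}$. It does not contain $u_0$, and it contains $v_{k,b}$ exactly when $b=c_k$. Let $H$ be spanned by the vectors $u_j-u_K$ with $1\le j<K$. Define
\begin{align*}
V&=\Lambda^sE, & U_{k,b}&=v_{k,b}\wedge\Lambda^{s-1}E,\\
Y_c&=\Lambda^sH_c, & G&=u_0\wedge\Lambda^{s-1}H,
\end{align*}
with $\Lambda^{-1}=0$. The dimensions are as required.

If $c_k\ne b$, then $E=\langle v_{k,b}\rangle\oplus H_c$, which gives \eqref{eq:fr1}.

If $c_k=b$, use the basis of $E$ formed by $u_0$, $v_{k,b}$ and the vectors $v_{j,c_j}-v_{K,c_K}$ with $j<K$. The last $K-1$ vectors agree with the basis of $H$ modulo $u_0$. In the corresponding monomial basis of $V$, the space $U_{k,b}$ is spanned by the monomials containing $v_{k,b}$. The space $Y_c$ is spanned by those not containing $u_0$. The space $G$ is spanned by those containing $u_0$ but not $v_{k,b}$. This gives \eqref{eq:fr2}.
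\end{proof}

For example, let $K=4$. The frames $(10,4,3)$ and $(10,6,3)$ with $\mu=0$ give $M=1$ and $R=7/10$ with ten subfiles.

\subsection{Dual and intermediate schemes}
Two copies of the $s$-th frame give the memory--rate pairs of \cite{GRK} when $\mu=0$. When $\mu=e_s$ they give the dual pairs of \cite{AST,Lu}. Other values of $\mu$, and unequal frames, reach further points without increasing $f$.

Let $\varphi$ be the piecewise linear function on $[0,1]$ through the points $(a_s/f_s,e_s/f_s)$. For $\frac{s}{K+1}\le x\le\frac{s+1}{K+1}$,
\begin{equation}\label{eq:phi}
\varphi(x)=\frac{s(s+1)+(K+1)(K-2s)x}{K(K+1)} .
\end{equation}
We have $\varphi(x)=\varphi(1-x)$. The function increases strictly on $[0,\frac h{K+1}]$, with slope at most one. On $[\frac h{K+1},\frac12]$ it equals its maximum $\varphi^*=e_h/f_h$. Consider the curve
\begin{equation}\label{eq:curve}
\begin{gathered}
M+R+\varphi(\tau)=2,\\
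\tau=\min\Big\{\frac12,\,1-\frac M2,\,1-\frac R2\Big\}.
\end{gathered}
\end{equation}
The left side increases strictly in each of $M$ and $R$, and the equation defines a decreasing function $R=R^*(M)$ on $[0,2]$. A scheme lies on the curve exactly when $e/f=\varphi(\tau)$. The part with $\tau\ge h/(K+1)$ is the \emph{central segment}.

Call $(f,e)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(f,e)=\alpha\,(f_s,e_s)+\alpha'\,(f_{s+1},e_{s+1})
\end{equation}
for some $0\le s\le K$ and some integers $\alpha,\alpha'\ge0$. By symmetry, one can always take $s<h$.

\begin{lemma}[Achievability]\label{lm:ach}
Let $f\ge1$, $m$ and $r$ be integers such that $(m/f,r/f)$ lies on \eqref{eq:curve} and $(f,e)$ is admissible. Then a linear private $(f,m,r)$ scheme with open headers exists over every finite field.
\end{lemma}
\begin{proof}
Take $s<h$ in \eqref{eq:adm}.

Suppose first that $e/f<\varphi^*$. Put $a=\alpha a_s+\alpha'a_{s+1}$. Then $\varphi(a/f)=e/f=\varphi(\tau)$, so $\tau=a/f<1/2$ and $\max\{m,r\}=2f-2a$. Direct sums of exterior frames give an $(f,a,e)$ frame and an $(f,f-a,e)$ frame. If $m=2f-2a$, apply Lemma~\ref{lm:scheme} to two copies of the first with $\mu=0$. Otherwise, apply it to two copies of the second with $\mu=e$.

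Now suppose that $e/f=\varphi^*$. Then $(f,e)=t(f_h,e_h)$ for an integer $t\geq1$. Since $\tau\ge h/(K+1)$, both $m$ and $r$ are at most $2f-2ta_h$. Equivalently,
\begin{equation}\label{eq:range}
2ta_h-e\le m\le 2f-2ta_h .
\end{equation}
For each file, take a sum of $t$ exterior frames, each of index $h$ or $K+1-h$. With $\Delta=f_h-2a_h$, Lemma~\ref{lm:scheme} gives every value
\[
m=2f-2ta_h-i\Delta-\mu,\quad 0\le i\le2t,\ \ 0\le\mu\le e .
\]
For odd $K$ we have $\Delta=0$. For even $K$ we have $\Delta=2e_h/(h+1)\le e$. So these values cover all the integers in \eqref{eq:range}.
\end{proof}

\subsection{Lower bounds and optimal subpacketization}
The next lemma says that linear schemes cannot go below the curve. Its second part, the equality case, is what determines the subpacketization.

\begin{lemma}[Impossibility]\label{lm:conv}
Every linear private scheme for two files satisfies $e/f\le\varphi(\tau)$. If equality holds, then $(f,e)$ is admissible.
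\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}, which uses Appendix~\ref{app:sub}.
\end{proof}

Lemmas~\ref{lm:ach} and \ref{lm:conv} together give the main result.

\begin{theorem}[Exact subpacketization]\label{th:main}
Let $N=2$ and $K\ge2$, and let $\F$ be any finite field. For rational $M\in[0,2]$, the least rate of a linear private scheme is $R^*(M)$. A linear private scheme attains this rate with subpacketization $f$ if and only if $m=Mf$ and $r=R^*(M)f$ are integers and $(f,\,2f-m-r)$ is admissible.
\end{theorem}

\begin{corollary}\label{co:one}
For two files and $M=1$, the least rate of a linear private scheme is
\[
R^*(1)=\begin{cases}\frac34-\frac1{4K},&K\text{ odd},\\[2pt] \frac34-\frac1{4(K+1)},&K\text{ even}.\end{cases}
\]
A linear private scheme attains it with subpacketization $f$ if and only if $\binom{K+1}{h}$ divides $f$. Likewise, for $0\le s\le h$, the possible subpacketizations at the two points of \eqref{eq:curve} with $\max\{M,R\}=2-\frac{2s}{K+1}$ are exactly the multiples of $\binom{K+1}{s}$.
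\end{corollary}
\begin{proof}
At these points $e/f=e_s/f_s$, with $s=h$ when $M=1$. The ratios $e_s/f_s$ increase strictly for $0\le s\le h$. So \eqref{eq:adm} holds exactly when $(f,e)$ is an integer multiple of $(f_s,e_s)$. In that case $m$ and $r$ are integers.
\end{proof}

Table~\ref{tab:one} lists small cases. For even $K\ge4$, none of the pairs of \cite[Theorem 2]{GRK} or \cite[Theorem 1]{Lu} on the central segment has $M=1$. Memory sharing between those schemes therefore needs $2f_h$ subfiles.

\begin{table}[htb]
\centering
\caption{Optimal linear private schemes for $N=2$ and $M=1$.}
\label{tab:one}
\begin{tabular}{lccccccc}
\toprule
$K$ & 2&3&4&5&6&7&8\\ \midrule
Rate & $\frac23$&$\frac23$&$\frac7{10}$&$\frac7{10}$&$\frac57$&$\frac57$&$\frac{13}{18}$\\[3pt]
$f$ from \cite{AST,GRK,Lu} &3&6&20&20&70&70&252\\
Minimum $f$ &3&6&10&20&35&70&126\\ \bottomrule
\end{tabular}
\end{table}

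\section{Reduced Subpacketization and More Files}\label{sec:gen}
\subsection{A small loss in rate}
Corollary~\ref{co:one} concerns the exact optimum. Giving up at most $1/(4K)$ in rate reduces the number of subfiles to about its square root.

\begin{theorem}\label{th:cliff}
Let $N=2$ and $K\ge3$, and let $|\F|$ be an odd square larger than $K2^K$. There is a linear private scheme with open headers, $M=1$, $R=3/4$ and $f=2^{\lceil K/2\rceil}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:scheme} with $\mu=0$, it suffices to build an $(f,f/2,f/4)$ frame. Every element of the prime field is a square in $\F$. In particular $-1$ is a square, and $\omega^2=1-K$ for some $\omega\in\F$. The Jordan--Wigner tensor products of Pauli matrices \cite{JW} give $2n+1$ pairwise anticommuting matrices of size $2^n$, each with square $I$. Take $n=\lceil K/2\rceil$ and choose $K+1$ of them, $\Gamma_1,\dots,\Gamma_{K+1}$.

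For $c\in\{0,1\}^K$, put $\sigma_j=(-1)^{c_j}$ and
\[
\Gamma_c=\sum_{j=1}^K\sigma_j\Gamma_j+\omega\Gamma_{K+1},\qquad\text{so that }\Gamma_c^2=I .
\]
Let $U_{k,b}$ be the fixed space of $(-1)^b\Gamma_k$, and $Y_c$ that of $\Gamma_c$.

Fix $k$ and $c$, and choose distinct $j,l\in[K]\setminus\{k\}$. Put $\Gamma=\sigma_k\Gamma_k$ and $J=\sigma_j\Gamma_j-\sigma_l\Gamma_l$. Then $J^2=2I$, and $J$ anticommutes with $\Gamma$ and with $\Gamma_c$. It exchanges the two eigenspaces of each, so $U_{k,b}$ and $Y_c$ have dimension $f/2$. Also $\Gamma\Gamma_c+\Gamma_c\Gamma=2I$.

If $b\ne c_k$, a vector $u\in U_{k,b}\cap Y_c$ has $\Gamma u=-u$ and $\Gamma_cu=u$. Hence $-2u=2u$, so $u=0$. This proves \eqref{eq:fr1}.

If $b=c_k$, put $B=\Gamma_c-\Gamma$. We have $B^2=0$ and $B\Gamma_j+\Gamma_jB=2\sigma_jI$. So the kernel of $B$ equals its image and has dimension $f/2$. Both $\Gamma$ and $J$ anticommute with $B$, so they preserve $\ker B$. On this space $J$ exchanges the eigenspaces of $\Gamma$. Thus $U_{k,b}\cap Y_c=U_{k,b}\cap\ker B$ has dimension $f/4$.

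The $K2^K$ spaces $U_{k,c_k}+Y_c$ therefore have codimension $f/4$. Fewer than $|\F|$ proper subspaces cannot cover a vector space, so we can choose a common complement $G$ one vector at a time. This proves \eqref{eq:fr2}.
\end{proof}

\subsection{Any number of files on the cut-set line}
Every scheme satisfies $R\ge1-M/N$ \cite{MN}. Private schemes that meet this bound at positive rate are known with $R=1/\min\{2K,2^{K-1}+1\}$ \cite{WC}, and with $K(N-1)+1$ subfiles \cite{GRK,Xu}. The construction below uses the private precoding idea of \cite{WC}, where three subfiles were obtained for $K=2$.

\begin{theorem}\label{th:cut}
Let $N,K\ge2$, $r\ge1$ and $m=N(f-r)$. Over any finite field, a linear private $(f,m,r)$ scheme with open headers exists if and only if $f\ge(K+1)r$. With arbitrary headers, $f>Kr$ is necessary. In both cases, the least subpacketization of a linear private scheme with $R=1-M/N>0$ is $K+1$.
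\end{theorem}
\begin{proof}
First take $f=K+1$ and $r=1$. Independently for each $n$, draw a uniform basis $u_{n,0},\dots,u_{n,K}$ of $V_n$. User $k$ is told the vectors $u_{0,k},\dots,u_{N-1,k}$. Its matrix $C_k$ is a fixed function of them, with their span as kernel. Let $T_n$ be the functional that equals $1$ on $u_{n,0}$ and on each $u_{n,k}$ with $D_k=n$, and $0$ on the other basis vectors. Then \eqref{eq:dec} holds.

Given $D$, the pairs $(u_{n,k},T_n)$ are independent over $n$. Their distributions are invariant under $\mathrm{GL}(V_n)$. This group is transitive on the pairs of a nonzero vector and a nonzero functional with a given pairing. The pairing $T_nu_{n,k}$ depends only on $D_k$, so the scheme is private. For general $f\ge(K+1)r$, use $r$ independent copies and cache all remaining subfiles.

For the converse, fix a realization. Let $V_{k,n}$ be the projection of $\ker C_k$ on $V_n$. By \eqref{eq:dec}, this projection factors through $T^d$ whenever $d_k=n$, so $\dim V_{k,n}\le r$. Since $\dim\ker C_k\ge Nr$, we get $\ker C_k=\bigoplus_nV_{k,n}$ with every summand of dimension $r$. Counting dimensions in \eqref{eq:dec} now gives
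\[
\ker C_k\cap\ker T^d=\bigoplus_{n\ne d_k}V_{k,n}.
\]
So $T^d_n$ is injective on $V_{k,n}$ if $d_k=n$, and zero on it otherwise. The demands in which only one user asks for $n$ show that $\sum_kV_{k,n}$ is direct, of dimension $Kr$.

Let $d=(0,\dots,0)$. Then $\rk T^d_n\le f-Kr$ for all $n\ne0$. Let $d'$ differ from $d$ only in $d'_2=1$, so that $\rk T^{d'}_1=r$. User 1 cannot distinguish $d$ from $d'$. With open headers this forces $\rk T^d_1=r$, and hence $f\ge(K+1)r$. With arbitrary headers, Lemma~\ref{lm:ranks} forces $T^d_{-0}\ne0$, and hence $f>Kr$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For two files and any number of users, we found every subpacketization with which a linear private scheme attains the best linear rate. At cache size one, the minimum is a central binomial coefficient. For any number of files, we found the minimum for linear private schemes of positive rate on the cut-set line. Our lower bounds do not cover nonlinear schemes. It also remains open how many subfiles are needed at a given distance from the optimal rate, and in particular whether the exponent in Theorem~\ref{th:cliff} can be lowered.

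\appendices
\section{Rank Constraints on Complementary Subspaces}\label{app:sub}
\subsection{Notation and setup}
Let $V$ have dimension $f$ over an infinite field $\Kk$. Let $U_1,\dots,U_K$ be subspaces of $V$. Fix distinct $z_1,\dots,z_K\in\Kk$ and put
\[
\mathcal U=\{v\in V[z]: v(z_k)\in U_k\text{ for all }k\}.
\]
By interpolation, $V[z]/\mathcal U\cong\bigoplus_kV/U_k$, and evaluation at $z_k$ maps $\mathcal U$ onto $U_k$. So $\mathcal U$ is a free $\Kk[z]$-module of rank $f$.

Choose a basis $v_1,\dots,v_f$ of $\mathcal U$ with the least sum of degrees, ordered by nondecreasing degree. Its leading coefficients are linearly independent, since a dependence would let us lower one degree. Hence
\[
\sum_i\deg v_i=\deg\det(v_1,\dots,v_f)=\dim V[z]/\mathcal U .
\]
The integers $\beta_i=K-\deg v_i$ are therefore nonincreasing, and
\begin{equation}\label{eq:sumbeta}
\sum_i\beta_i=\sum_k\dim U_k .
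\end{equation}

We use the following count of zeros. Suppose that a polynomial matrix has rank $t$ over $\Kk(z)$, and that its $t\times t$ minors have degree at most $g$. Let $t_k$ be its rank at $z_k$. Every such minor is divisible by $\prod_k(z-z_k)^{t-t_k}$. Consequently
\begin{equation}\label{eq:zeros}
\sum_k(t-t_k)\le g .
\end{equation}
If equality holds, all these minors are constant multiples of one polynomial.

\subsection{Two inequalities}
\begin{lemma}\label{lm:row}
Let $Y\subseteq V$ be a subspace. Let $I$ be a set of indices such that the $v_i$ with $i\in I$ are independent modulo $Y$ over $\Kk(z)$. Then
\[
\sum_k\dim(U_k\cap Y)\le\sum_{i\notin I}\beta_i .
\]
There is such a set with $|I|=\codim Y$.
\end{lemma}
\begin{proof}
Modulo $Y$, these columns have rank at most $\dim U_k-\dim(U_k\cap Y)$ at $z_k$. Apply \eqref{eq:zeros} with $t=|I|$ and $g=\sum_{i\in I}(K-\beta_i)$, and use \eqref{eq:sumbeta}. The last claim holds because the $v_i$ span $V\otimes\Kk(z)$.
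\end{proof}

\begin{lemma}\label{lm:plotkin}
If $V=U_j\oplus Y_j$ for every $j\in[K]$, then
\begin{equation}\label{eq:plotkin}
\sum_{j,k}\dim(U_k\cap Y_j)\le\sum_i\beta_i(K-\beta_i).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the projection onto $U_j$ along $Y_j$. Let $p_j(t)$ be the rank of $\Pi_jv_1,\dots,\Pi_jv_t$ over $\Kk(z)$. Let $q_j(t)$ be the rank of $v_1(z_j),\dots,v_t(z_j)$. Evaluation at $z_j$ shows that $p_j(t)\ge q_j(t)$.

Put $I_j=\{i:p_j(i)>p_j(i-1)\}$, and let $n_i$ be the number of $j$ with $i\in I_j$. Applying \eqref{eq:zeros} to $(v_1,\dots,v_t)$ gives
\begin{equation}\label{eq:chain}
\sum_{i\le t}n_i=\sum_jp_j(t)\ge\sum_jq_j(t)\ge\sum_{i\le t}\beta_i .
\end{equation}
By \eqref{eq:sumbeta}, equality holds for $t=f$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_i\beta_i(n_i-\beta_i)=\sum_{t<f}(\beta_t-\beta_{t+1})\sum_{i\le t}(n_i-\beta_i)\ge0 .
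\end{equation}
Apply Lemma~\ref{lm:row} to each pair $(Y_j,I_j)$ and add. The left side of \eqref{eq:plotkin} is then at most $\sum_i\beta_i(K-n_i)$, and \eqref{eq:abel} finishes the proof.
\end{proof}

\subsection{The equality case}
\begin{lemma}[Rigidity]\label{lm:rigid}
Suppose that equality holds in \eqref{eq:plotkin}. Then there are sets $S_1,\dots,S_f\subseteq[K]$ with $|S_i|=\beta_i$ such that, for every nonempty $J\subseteq[K]$,
\begin{equation}\label{eq:labels}
\dim\bigcap_{k\in J}U_k=\#\{i:J\subseteq S_i\}.
\end{equation}
\end{lemma}
\begin{proof}
Keep the notation of the preceding proof. A subspace is \emph{invariant} if every $\Pi_j$ preserves it. A \emph{subquotient} is a quotient of two nested invariant subspaces. The $\Pi_j$ act as projections on any subquotient $Q$. Put
\[
\delta_{jk}(Q)=\dim\{x\in Q:\Pi_kx=x,\ \Pi_jx=0\}.
\]
Then $\delta_{jk}(V)=\dim(U_k\cap Y_j)$. For invariant $Q'\subseteq Q$, reducing the solutions modulo $Q'$ gives
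\begin{equation}\label{eq:subadd}
\delta_{jk}(Q)\le\delta_{jk}(Q')+\delta_{jk}(Q/Q').
\end{equation}

\emph{Step 1: an invariant chain.} Call $t$ a \emph{jump} if $\beta_t>\beta_{t+1}$ or $t=f$. Equality holds in \eqref{eq:abel}, so it holds throughout \eqref{eq:chain} at each jump $t$. By the equality case of \eqref{eq:zeros}, $v_1\wedge\dots\wedge v_t$ is a polynomial times a constant vector. Thus $v_1,\dots,v_t$ take their values in a fixed space $L_t$ of dimension $t$. Their leading coefficients form a basis of $L_t$. We have
\[
\langle v_1(z_j),\dots,v_t(z_j)\rangle\subseteq L_t\cap U_j\subseteq\Pi_jL_t .
\]
The outer spaces have dimensions $q_j(t)$ and $p_j(t)$, which are equal. So the three spaces coincide, and $L_t$ is invariant.

\emph{Step 2: the quotients of the chain.} Let $t'<t$ be consecutive jumps, where we also allow $t'=0$ and $L_0=0$. Put $Q=L_t/L_{t'}$ and $w=\dim Q$. Let $\beta$ be the common value of $\beta_i$ for $t'<i\le t$, and put $w_k=\dim\Pi_kQ$. Equality in \eqref{eq:chain} gives $\sum_kw_k=\beta w$.

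Define an endomorphism $P(z)$ of $Q$ by sending the class of the leading coefficient of $v_i$ to the class of $v_i(z)$, for $t'<i\le t$. It has degree $K-\beta$, and its leading coefficient is the identity. By Step 1, $P(z_k)Q=\Pi_kQ$.

View $\Pi_jP(z):Q\to\Pi_jQ$ as a $w_j\times w$ matrix. Its leading coefficient $\Pi_j$ has rank $w_j$, and its rank at $z_k$ is $w_k-\delta_{jk}(Q)$. So \eqref{eq:zeros} gives
\begin{equation}\label{eq:piece}
\sum_k\big(w_j-w_k+\delta_{jk}(Q)\big)\le(K-\beta)w_j .
\end{equation}
Summing over $j$ gives $\sum_{j,k}\delta_{jk}(Q)\le\beta(K-\beta)w$. Now add these bounds over all the quotients $Q$ and use \eqref{eq:subadd}. Since \eqref{eq:plotkin} is an equality, every instance of \eqref{eq:piece} is an equality.

The maximal minors of $\Pi_jP(z)$ are therefore constant multiples of one polynomial. So its rows lie in a fixed space of dimension $w_j$, which must be the row space of the leading coefficient $\Pi_j$. Hence $P(z)$ preserves $\ker\Pi_j$ in $Q$, for all $j$ and $z$.

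In particular, $P(z_k)$ maps $\ker\Pi_k$ into $\ker\Pi_k\cap\Pi_kQ=0$. Its image is $\Pi_kQ$, so it is invertible on $\Pi_kQ$. By the Cayley--Hamilton theorem, $\Pi_k$ is a polynomial in $P(z_k)$. Thus $\Pi_k$ also preserves $\ker\Pi_j$, that is,
\begin{equation}\label{eq:tri}
\Pi_j\Pi_k(1-\Pi_j)=0\quad\text{on }Q,\text{ for all }j,k .
\end{equation}

\emph{Step 3: labels.} Take a maximal chain of invariant subspaces of $Q$. On each factor of this chain, \eqref{eq:tri} makes $\ker\Pi_j$ invariant. So each $\Pi_j$ acts on the factor as $0$ or $1$, and the factor has dimension one. Give it the label $S=\{k:\Pi_k=1\}$. Summing over the $w$ factors and using \eqref{eq:subadd}, we get
\[
\sum|S|=\beta w,\qquad\sum|S|(K-|S|)\ge\beta(K-\beta)w .
\]
Hence $\sum(|S|-\beta)^2\le0$, and every label has size $\beta$.

Joining these chains gives a composition series of $V$. From the bottom up, its labels $S_1,\dots,S_f$ satisfy $|S_i|=\beta_i$. By \eqref{eq:subadd},
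\begin{equation}\label{eq:count}
\delta_{jk}(V)\le\#\{i:k\in S_i,\ j\notin S_i\}.
\end{equation}
The two sides have equal sums over $j,k$, so \eqref{eq:count} is always an equality. By \eqref{eq:subadd} again, the corresponding equality holds for any subquotient formed by consecutive factors of a composition series with these labels.

\emph{Step 4: each $U_k$ is invariant.} Fix $k$. Consider two adjacent factors whose lower label $S$ and upper label $S'$ satisfy $k\in S'\setminus S$ and $|S|\ge|S'|$. Then $S\setminus S'$ is nonempty too. Let $Q_2$ be the two-dimensional subquotient that they form.

For $j\in S\setminus S'$ and $l\in S'\setminus S$ we have $\delta_{jl}(Q_2)=1$. So the lines $\ker\Pi_j$ and $\Pi_lQ_2$ in $Q_2$ coincide, and all such lines are one and the same. The remaining projections act on $Q_2$ as $0$ or $1$. This line is therefore invariant, with label $S'$, and we may exchange the two factors.

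Starting from the series of Step 3, repeatedly move a factor whose label contains $k$ below an adjacent factor whose label does not. Each pair exchanged is still in its original relative order, so $|S|\ge|S'|$ holds at every exchange. At the end we have an invariant subspace on which $\Pi_k=1$, with $\Pi_k=0$ on the quotient. This subspace is $U_k$.

Finally, let $L$ be any invariant subspace. Then $L\cap U_k=\Pi_kL$ is invariant. By the Jordan--H\"older theorem, its factors are exactly the factors of $L$ whose labels contain $k$. Induction on $|J|$ gives \eqref{eq:labels}.
\end{proof}

\section{Impossibility Results for Private Linear Schemes with Two Files}\label{app:conv}
\subsection{Lemma on the structure within one file}
An \emph{$e$-system} in $V$ consists of subspaces $U_k$ for $k\in[K]$ and $Y_J$ for $J\subseteq[K]$ with $|J|\le1$, such that
\begin{equation}\label{eq:sys}
\begin{aligned}
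U_k\cap Y_J&=0&&\text{if }k\in J,\\
\dim(U_k\cap Y_J)&\ge e&&\text{if }k\notin J .
\end{aligned}
\end{equation}
It is \emph{full} if $K=2$, or if subspaces $Y_J$ satisfying \eqref{eq:sys} also exist for all $|J|=2$. Write $\bar a=\frac1K\sum_k\dim U_k$ and $\rho_J=\codim Y_J$. For $0\le\beta\le K$, put
\[
\mathbf q_\beta=\left(\binom K\beta,\binom{K-1}{\beta-1},\binom{K-2}{\beta-1}\right).
\]

\begin{lemma}\label{lm:sys}
For every $e$-system and every integer $0\le s\le K$,
\begin{equation}\label{eq:key}
K(K+1)e\le s(s+1)f+K(K+1-2s)\bar a-2s\rho_\emptyset .
\end{equation}
If equality holds, all the $U_k$ have dimension $\bar a$. If in addition the system is full and $1\le s\le K-1$, there are integers $\lambda_\beta\ge0$ with
\begin{equation}\label{eq:layers}
(f,\bar a,e)=\lambda_{s-1}\mathbf q_{s-1}+\lambda_s\mathbf q_s+\lambda_{s+1}\mathbf q_{s+1}.
\end{equation}
\end{lemma}
\begin{proof}
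Extend $Y_{\{j\}}$ to a complement $Y_j$ of $U_j$. Lemmas~\ref{lm:plotkin} and \ref{lm:row} give
\begin{equation}\label{eq:twobounds}
K(K-1)e\le\sum_i\beta_i(K-\beta_i),\qquad Ke\le\sum_{i\notin I}\beta_i,
\end{equation}
for some set $I$ of size $\rho_\emptyset$. Add twice the second inequality to the first. An index $i\notin I$ contributes $\beta_i(K+2-\beta_i)$, and an index $i\in I$ contributes $\beta_i(K-\beta_i)$. For every integer $\beta$,
\begin{align*}
\beta(K+2-\beta)&\le s(s+1)+(K+1-2s)\beta,\\
\beta(K-\beta)&\le s(s-1)+(K+1-2s)\beta .
\end{align*}
The differences between the two sides are $(\beta-s)(\beta-s-1)$ and $(\beta-s)(\beta-s+1)$. With \eqref{eq:sumbeta}, this proves \eqref{eq:key}.

Suppose that equality holds. Then every $\beta_i$ lies in $\{s-1,s,s+1\}$. Also the first inequality in \eqref{eq:twobounds} is tight, and hence so is \eqref{eq:plotkin}. Lemma~\ref{lm:rigid} gives
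\begin{align*}
\sum_{j\ne k}\big(\dim U_k-\dim(U_j\cap U_k)\big)&=\sum_i|S_i|(K-|S_i|)\\
&=K(K-1)e .
\end{align*}
Each term on the left is at least $e$, because $U_k\cap Y_{\{j\}}$ meets $U_j$ trivially. Therefore
\begin{equation}\label{eq:pair}
\dim U_k=\dim(U_j\cap U_k)+e\qquad(j\ne k).
\end{equation}
The right side is symmetric in $j$ and $k$, so all the $U_k$ have the same dimension.

Now let the system be full, and write $U_J=\bigcap_{k\in J}U_k$. We claim that
\[
\dim U_{J\cup\{j\}}=\dim U_{J\cup\{l\}}
\]
for all distinct $j,l\notin J$. We have just shown this for $J=\emptyset$. Otherwise $K\ge3$, and we put $Y=Y_{\{j,l\}}$. For each $k\in J$, \eqref{eq:sys} and \eqref{eq:pair} give $U_k=(U_k\cap U_j)\oplus(U_k\cap Y)$. A vector of $U_j\oplus Y$ has only one decomposition, so
\[
U_J=(U_J\cap U_j)\oplus(U_J\cap Y).
\]
The same holds with $l$ in place of $j$ and with the same $Y$. This proves the claim.

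Thus $\dim U_J$ depends only on $|J|$. By \eqref{eq:labels} and inclusion--exclusion, each set $S\subseteq[K]$ occurs among the labels a number of times $\lambda_{|S|}$ that depends only on its size. To obtain \eqref{eq:layers}, count all labels, then those containing $k$, then those containing $k$ but not $j$. The last count equals $e$ by \eqref{eq:pair}.
\end{proof}

\subsection{Constraints due to recovery and privacy}
Consider a linear private scheme for two files with $e\ge0$. Extend the scalars to an infinite field $\Kk$. This changes no rank and preserves \eqref{eq:dec}.

We first remove any rank deficiency. Append rows to each $C_k$ until its rank is $m$. Append $r-\rk T$ rows in general position to each $T=T^d$. The new matrix has rank $r$, and its block for file $n$ has rank
\[
\min\{f,\ \rk T_n+r-\rk T\}.
\]
Kernels only shrink, so \eqref{eq:dec} still holds. From now on $C_k$ and $T^d$ denote the enlarged matrices. Apply Lemma~\ref{lm:ranks} to compare $d$ with the demand in which everyone asks for file $1-n$. We obtain the following property.

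\smallskip\noindent(P) The distribution of $\rk T^d_n$ is the same for all $d\ne(n,\dots,n)$.\smallskip

Fix a file $n$. Let $d(J)$ be the demand in which exactly the users in $J$ ask for $n$, and put
\[
U_k=\ker C_k\cap V_n,\qquad Y_J=\ker T^{d(J)}\cap V_n .
\]
The space $\ker C_k\cap\ker T^{d(J)}$ has dimension at least $e$. By \eqref{eq:dec}, it lies in $V_n$ if $k\notin J$, and in $V_{1-n}$ if $k\in J$. So every realization gives a full $e$-system in $V_n$, with $\rho_J=\rk T_n^{d(J)}$.

Define the means $x_n=\E\bar a$ and $y_n=\E\rho_\emptyset$. Since $\rho_{\{j\}}\ge\dim U_j$, property (P) gives $x_n\le y_n$. Each kernel contains the direct sum of its intersections with $V_0$ and $V_1$. Apply this to the caches, and to a transmission for which both files are demanded. Using (P), we get
\begin{equation}\label{eq:means}
x_0+x_1\le2f-m,\qquad y_0+y_1\ge r .
\end{equation}

\begin{lemma}\label{lm:rand}
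For $\theta\in\{x_n,y_n\}$ we have $e/f\le\varphi(\theta/f)$. Suppose that equality holds, and that $\theta=x_n$ or $e/f<\varphi^*$. Then $(f,e)$ is admissible.
\end{lemma}
\begin{proof}
If $\theta\neq x_n$, so that $\theta=y_n$, enlarge each $U_j$ to dimension $\rho_{\{j\}}$. The field is infinite, so we can do this while keeping $U_j\cap Y_J=0$ for every $J\ni j$ with $\rho_J\ge\rho_{\{j\}}$. We still have an $e$-system, although it may no longer be full. In both cases $\E\bar a=\theta\le\E\rho_\emptyset$.

Choose $0\le s\le K$ with $\frac s{K+1}\le\frac\theta f\le\frac{s+1}{K+1}$. Take expectations in \eqref{eq:key} and use \eqref{eq:phi}. This gives
\[
e\le f\varphi(\theta/f)-\frac{2s}{K(K+1)}(\E\rho_\emptyset-\theta),
\]
which proves the bound.

Assume now the hypotheses of the second claim. If $s=0$ or $s=K$, then $f\ge(K+1)e$, and
\[
(f,e)=\big(f-(K+1)e\big)(f_0,e_0)+e\,(f_1,e_1)
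\]
is admissible.

So let $1\le s\le K-1$. Then $\E\rho_\emptyset=\theta$, and \eqref{eq:key} is an equality in every realization. Lemma~\ref{lm:sys} gives $\rho_{\{j\}}\ge\dim U_j=\bar a$. Both sides have mean $\theta$, so $\rho_{\{j\}}=\bar a$ always. By (P), $\rho_\emptyset$ and $\bar a$ have the same distribution.

We next show that in every realization the system is full and satisfies $\Psi(f,\bar a,e)=0$, where
\[
\Psi(f,a,e)=s(s+1)f+(K+1)(K-2s)a-K(K+1)e .
\]
By assumption, $\Psi(f,\theta,e)=0$.

Suppose that $2s=K$. Then $\Psi$ does not depend on $a$. Also $e/f=\varphi^*$, so $\theta=x_n$ and nothing was enlarged. Both assertions follow.

Suppose that $2s\ne K$. Equality in \eqref{eq:key} says that $K(K+1-2s)\bar a-2s\rho_\emptyset$ is constant. Comparing variances,
\[
K^2(K+1-2s)^2\operatorname{Var}\bar a=4s^2\operatorname{Var}\bar a .
\]
As $0<2s<2K$ and $2s\neq K$, the number $2s$ is not a multiple of $K$. So the variance is zero, and $\bar a=\theta$ always. By (P), $\rho_J=\theta$ for all $J\ne[K]$. For $K\ge3$ this includes every $J$ of size two, so any enlargement has kept the system full. Again both assertions follow.

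Fix one realization and apply \eqref{eq:layers}. By Pascal's rule, $\mathbf q_{s-1}+\mathbf q_s=(f_s,a_s,e_s)$ and $\mathbf q_s+\mathbf q_{s+1}=(f_{s+1},a_{s+1},e_{s+1})$. The linear form $\Psi$ vanishes on both vectors by \eqref{eq:phi}. Direct substitution gives $\Psi(\mathbf q_s)=-2\binom{K-2}{s-1}\ne0$. Hence $\Psi(f,\bar a,e)=0$ forces $\lambda_s=\lambda_{s-1}+\lambda_{s+1}$. Therefore
\[
(f,e)=\lambda_{s-1}(f_s,e_s)+\lambda_{s+1}(f_{s+1},e_{s+1}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:conv}}
If $e<0$, the inequality is strict and there is nothing more to prove. For $e\ge0$, choose $\theta$ as follows.
\begin{compactenum}[i)]
\item If $\tau\ge h/(K+1)$, then $\varphi(\tau)=\varphi^*$. Take $\theta=x_0$.
\item If $\tau=1-M/2<h/(K+1)$, then \eqref{eq:means} gives a file with $x_n/f\le\tau$. Take $\theta=x_n$.
\item If $\tau=1-R/2<h/(K+1)$, then \eqref{eq:means} gives a file with $y_n/f\ge1-\tau$. Take $\theta=y_n$. In this case $\varphi(\tau)<\varphi^*$.
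\end{compactenum}
In each case, Lemma~\ref{lm:rand} gives
\[
e/f\le\varphi(\theta/f)\le\varphi(\tau).
\]
If $e/f=\varphi(\tau)$, the second claim of Lemma~\ref{lm:rand} applies, and $(f,e)$ is admissible.\hfill$\square$

\end{document}
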